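\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title[The Price of Compression in Secure State-Tracking]{The Price of Compression in\\ Decentralized Secure State-Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper asks how far noisy sensor measurements can be compressed when some sensors are under attack. In the decentralized observer of Mao and Tabuada, each node reconstructs an $n$-dimensional state from $v$ fixed linear combinations of $p$ scalar measurements, up to $s$ of which are spoofed. Without noise, $2s+1$ combinations suffice for a $2s$-sparse observable system with distinct eigenvalues. With noise, we require the squared Euclidean noise gain to stay within a factor $1+\eps$ of its uncompressed value. We prove that, in the worst case over systems, the least such $v$ is asymptotic to $V=(1/p+\eps/\min\{2sn,p\})^{-1}$ whenever $V$ is large compared with $n+s\log(p/s)$. If the number of sensors is unrestricted, the least $v$ is asymptotic to $2sn/\eps$ as $\eps\to0$, uniformly in $n$ and $s$. The compression matrices attaining these bounds do not depend on the dynamics.
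\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

In the Decentralized Secure State-Tracking (DSST) problem, every node of a network must track the state of a linear system although an adversary controls $s$ of the $p$ sensors. Mao and Tabuada~\cite{MT} solve it by letting the nodes track a compressed version $Dy$ of the measurement vector $y$ and decode the state from it. Each row of the compression matrix $D$ costs one copy of a consensus algorithm, so the number of rows determines the size of all messages.

The criterion for choosing $D$ in~\cite{MT} is algebraic: it decides whether the state can be recovered from noiseless data. When the sensors are noisy, the redundancy that compression removes is also what averages the noise out. We therefore ask: \emph{how many rows must $D$ have if the compressed measurements are to be nearly as accurate as the original ones?} Without attacks the $n$ rows of the matched filter $D=C^T$ lose nothing. Without noise, as we will see, $n+2s$ rows are always enough. When both are present, the answer is governed by the product $2sn$.

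\subsection{Related Work}
Reconstruction under $s$ sensor attacks from uncompressed data is possible exactly when the system is $2s$-sparse observable~\cite{FTD,CWH,ST}. Noise is treated in~\cite{Mishra,LSE}, among others. The error bounds of~\cite{LSE} involve the least singular value that remains after deleting $2s$ sensors, and this quantity is our benchmark. Compression matrices for the DSST problem were introduced in~\cite{MT} and its conference version. Lemma~6 of~\cite{MT} bounds the decoding error by a constant times the tracking error, but does not relate the constant to the number of rows.

In compressed sensing, a random projection from $p$ to $v$ dimensions multiplies the effective variance of noise added before compression by about $p/v$. This is known as noise folding~\cite{AE}. The design closest to ours is the compressed matched filter of Vovnoboy and Wiesel~\cite{VW}, who combine a matched filter with random rows in order to reject outliers in a static linear model. They demonstrate it by simulation and leave the optimization of the compression matrix open. We keep their two-part architecture. Our additions are a weighting of the sensors, a guarantee for every output matrix, and a matching converse.

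The product of the dimension and the number of outliers also appears in the size of robust coresets~\cite{ILWW}. These preserve a trimmed loss by selecting and rescaling a few rows. They do not answer our question, because rescaling a sensor also rescales its noise (Remark~\ref{rem:selection}).

\subsection{Our Approach and Contributions}
We measure a compression matrix by its noise gain, which gives the best possible worst-case reconstruction error up to a factor of two. We then bound the number $v^*$ of rows needed, in the worst case over systems, to keep the squared gain within a factor $1+\eps$ of the uncompressed one. The contributions are as follows.
\begin{enumerate}
\item With $V=(1/p+\eps/\min\{2sn,p\})^{-1}$, we prove
$$V-2(n+s)\le v^*\le\Big(\sqrt V+O\big(\sqrt{n+s\log(p/s)}\big)\Big)^2 .$$
The two sides agree to first order when $V\gg n+s\log(p/s)$ (Theorem~\ref{thm:main}).
\item We give a bound that does not depend on $p$. It has the optimal order $sn/\eps$ for $\eps\le1$ and the optimal constant as $\eps\to0$ (Theorem~\ref{thm:pfree}).
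\item We show that the noise gain bounds the asymptotic error at every node when the compressed measurements are tracked by a stable linear algorithm. This holds for arbitrary attack signals and does not use the local sanity check of~\cite{MT} (Proposition~\ref{prop:track}).
\end{enumerate}
Table~\ref{tab:compare} compares these counts with the alternatives.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
Design & Loss in squared gain & Rows\\ \hline\hline
Generic $D$ (Proposition~\ref{prop:exact}) & finite & at most $n+2s$\\ \hline
Sensor selection (Remark~\ref{rem:selection}) & $1+\eps$ & can need $p/(1+\eps)$\\ \hline
Optimal $D$, $V\gg n+s\log(p/s)$ & $1+\eps$ & $(1+o(1))\,V$\\ \hline
Optimal $D$, unrestricted $p$, $\eps\to0$ & $1+\eps$ & $(1+o(1))\,2sn/\eps$\\ \hline
\end{tabular}
\medskip
\caption{Worst-case number of rows for $2s$-sparse observable systems.}
\label{tab:compare}
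\end{table}

The proofs borrow three tools. The converse is a form of Maurey's empirical method~\cite{Pisier}. The sensor weights are a soft version of the coherence-reducing reweighting of Cohen et al.~\cite{Cohen}, and the equation defining them has the form of a regularized M-estimator of scatter~\cite{Maronna}. The random rows are analyzed with Gordon's inequality~\cite{Gordon}.

\subsection{Paper Organization}
Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:formulation} formulates the problem. Section~\ref{sec:size} proves the lower bounds and states the main theorems. Section~\ref{sec:weights} constructs the sensor weights. Section~\ref{sec:solve} builds the compression matrices and applies them to tracking. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries and Notations}
\label{sec:notation}

\subsection{Basic Notions}
The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm. For a vector $y$ and an index set $K$, the vector $y_K$ agrees with $y$ on $K$ and is zero elsewhere, and $y_{\bar K}=y-y_K$. The indicator vector of $K$ is $\one_K$, and $\mathbf e_j$ is the $j$-th standard basis vector. Logarithms are natural, with base $\mathrm e$. We write $\Sigma_j$ for the set of vectors in $\R^{pn}$ that, when cut into $p$ blocks of length $n$, have at most $j$ non-zero blocks.

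\subsection{Matrix Related Notions}
The range and kernel of a matrix $B$ are $\mathcal R(B)$ and $\ker B$. The Kronecker product is $\otimes$ and the positive semi-definite order is $\preceq$. If $M\succ0$ and $B$ has full row rank, then
\begin{equation}
\label{eq:proj}
B^T(BM^{-1}B^T)^{-1}B\preceq M,
\end{equation}
because multiplying the left side by $M^{-1/2}$ on both sides gives an orthogonal projector.

\subsection{Probability Related Notions}
A Gaussian vector or matrix has independent standard normal entries. Let $\xi$ be a Gaussian vector. The width of a non-empty set $\Omega$ of unit vectors is $\mathrm w(\Omega)=\Ex\sup_{\omega\in\Omega}\langle\xi,\omega\rangle$. We use two standard facts.
\begin{itemize}
\item[(G1)] If $\Gamma$ is a Gaussian matrix with $r$ rows, $t>0$, and $\sqrt{r-1}\ge \mathrm w(\Omega)+t$, then $\ker\Gamma\cap\Omega=\emptyset$ with probability at least $1-\mathrm e^{-t^2/2}$.
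\item[(G2)] If $P_1,\dots,P_J$ are orthogonal projectors of rank at most $a$, then $\Ex\max_j\|P_j\xi\|\le\sqrt a+\sqrt{2\log J}$.
\end{itemize}
Both follow from Gaussian concentration for $1$-Lipschitz functions~\cite[Chapters 2 and 5]{BLM}. The first also uses Gordon's inequality $\Ex\inf_{\omega\in\Omega}\|\Gamma\omega\|\ge\sqrt{r-1}-\mathrm w(\Omega)$~\cite{Gordon}.

\section{Problem Formulation and Key Idea}
\label{sec:formulation}

\subsection{System Model}
We add measurement noise $\nu_i$ to the model of~\cite{MT}:
\begin{equation}
\label{eq:sys}
x[t+1]=Ax[t],\qquad y_i[t]=C_ix[t]+e_i[t]+\nu_i[t],\qquad i=1,\dots,p.
\end{equation}
Here $x[t]\in\R^n$ is the state, $y_i[t]$ is a scalar, $C_i$ is the $i$-th row of $C\in\R^{p\times n}$, and $e_i$ is the attack on sensor $i$. Let $Y_i[t]\in\R^n$ list $y_i[t],\dots,y_i[t+n-1]$, and let $\mathcal O_i$ have rows $C_i,C_iA,\dots,C_iA^{n-1}$. Stacking over the sensors gives
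$$Y[t]=\mathcal Ox[t]+E[t]+N[t]\in\R^{pn},$$
where $E$ and $N$ collect the attacks and the noise. A compression matrix $D\in\R^{v\times p}$ produces the compressed measurements $(D\otimes I_n)Y$.

\subsection{Assumptions}
Throughout, $s\ge1$, $k=2s$, and $p>k$.

\begin{assumption}
\label{as:attack}
The signals $e_i$ vanish outside a fixed, unknown set of at most $s$ sensors. On that set they are arbitrary.
\end{assumption}

\begin{assumption}
\label{as:obs}
The pair $(A,C)$ is $2s$-sparse observable, that is, it stays observable when any $2s$ rows of $C$ are deleted.
\end{assumption}

\subsection{The Accurate Compression Problem}
Two admissible attacks differ on at most $k$ sensors. The least noise that makes a state difference $x$ invisible therefore has norm
$$\delta_D(x)=\min\{\|N\| : (D\otimes I_n)(\mathcal Ox+E+N)=0\text{ for some }E\in\Sigma_k\}.$$
Fixing the support $K$ of $E$ and minimizing separately at each time gives
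\begin{equation}
\label{eq:margin}
\delta_D(x)^2=\min_{|K|\le k}\ \sum_{t=0}^{n-1}\ \min_{u\in\ker D}\big\|(CA^tx-u)_{\bar K}\big\|^2 .
\end{equation}
In particular, $\delta_D$ is continuous and positively homogeneous.

\begin{definition}[Noise gain]
The noise gain of $D$ is $\beta(D)=1/\min_{\|x\|=1}\delta_D(x)$, which may be infinite.
\end{definition}

The gain depends on $D$ only through its kernel, and $\beta(D)\ge\beta(I)$. The number $1/\beta(I)$ is the least singular value of $\mathcal O$ after the worst deletion of $k$ sensors. It is positive by Assumption~\ref{as:obs}.

To interpret $\beta(D)$, consider the decoder that returns the $\tilde x$-component $\hat x$ of a solution of
\begin{equation}
\label{eq:decoder}
\min_{\tilde x,\ \tilde E\in\Sigma_s,\ \tilde N}\|\tilde N\|\quad\text{subject to}\quad (D\otimes I_n)(\mathcal O\tilde x+\tilde E+\tilde N)=(D\otimes I_n)Y.
\end{equation}
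When $D$ has orthonormal rows, this is the decoder of~\cite{MT}.

\begin{lemma}
\label{lem:gain}
Let $\beta(D)<\infty$. The decoder~\eqref{eq:decoder} satisfies $\|\hat x-x\|\le2\beta(D)\|N\|$ for all $x$, $E\in\Sigma_s$, and $N$. Conversely, for each $\sigma>0$, every estimate of $x$ based on $(D\otimes I_n)Y$ has error at least $\beta(D)\sigma$ for some $x$, $E\in\Sigma_s$, and $\|N\|\le\sigma$.
\end{lemma}

\begin{proof}
The true triple is feasible, so the optimal noise satisfies $\|\hat N\|\le\|N\|$. Hence $\delta_D(\hat x-x)\le\|\hat N-N\|\le2\|N\|$, which is the first claim.

For the second, choose $x$ with $\delta_D(x)=2\sigma$ and $\|x\|=2\beta(D)\sigma$. Let $(E,N)$ attain $\delta_D(x)$, and write $E=E'-E''$ with $E',E''\in\Sigma_s$. The triples $(x,E',N/2)$ and $(0,E'',-N/2)$ give the same compressed measurements. Any estimate errs by at least $\|x\|/2$ on one of them.
\end{proof}

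\begin{definition}[Accurate Compression Problem]
Given $\eps>0$, find the least integer $v^*=v^*(n,p,s,\eps)$ with the following property. Every system with at most $n$ states and at most $p$ sensors that satisfies Assumption~\ref{as:obs} has a compression matrix $D$ with at most $v^*$ rows and
\begin{equation}
\label{eq:goal}
\beta(D)^2\le(1+\eps)\,\beta(I)^2 .
\end{equation}
\end{definition}

\subsection{Key Idea}
If the set $K$ of suspect sensors were known, the matched filter of the remaining sensors would be a lossless compression with $n$ rows. There is one such filter for each $K$. We find a single weighted filter $C^T(I-U)$, with $U$ diagonal and $\tr U\le kn$, that is close to all of them in the norm defined by $U^{-1}$. Random rows $\Gamma U^{1/2}$ then only have to account for the difference. As a result, the noise folding ratio $p/v$ is replaced by roughly $\tr U/v$.

\section{Size of the Compression Matrix}
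\label{sec:size}

We start with the noiseless count, which is elementary and serves as a baseline. By the Hautus test, the pair $(A,C)$ is $2s$-sparse detectable with respect to $D$, in the sense of~\cite{MT}, exactly when
\begin{equation}
\label{eq:pbh}
D(Cz+e)\ne0
\end{equation}
for every eigenvector $z\in\mathbb C^n$ of $A$ with eigenvalue $|\lambda|\ge1$ and every $e\in\mathbb C^p$ with at most $k$ non-zero entries. Likewise, by~\eqref{eq:margin}, $\beta(D)<\infty$ exactly when~\eqref{eq:pbh} holds for the eigenvectors of all eigenvalues.

\begin{proposition}
\label{prop:exact}
Under Assumption~\ref{as:obs}, the least number of rows of a matrix $D$ with $\beta(D)<\infty$ is $2s+g$, where $g$ is the largest geometric multiplicity of an eigenvalue of $A$.
\end{proposition}

\begin{proof}
Let the columns of $Z_\lambda$ be a basis of the eigenspace of $\lambda$. Suppose that $D$ has rank $r$ and satisfies~\eqref{eq:pbh}, and take $\lambda$ of geometric multiplicity $g$. Then $DCZ_\lambda$ has rank $g$, and its range meets the span of any $k$ columns of $D$ trivially. Choosing $\min\{r,k\}$ independent columns gives $g+\min\{r,k\}\le r$. This forces $r\ge k+g$.

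Conversely, for $|K|=k$ let $J_K$ consist of the columns of $I_p$ indexed by $K$. By Assumption~\ref{as:obs}, the matrix $[\,CZ_\lambda\ \ J_K\,]$ has full column rank, and it has at most $k+g$ columns. So some maximal minor of $D[\,CZ_\lambda\ \ J_K\,]$ is a non-zero polynomial in the entries of a matrix $D$ with $k+g$ rows. There are finitely many pairs $(\lambda,K)$. Hence almost every real $D$ makes all these minors non-zero, and then~\eqref{eq:pbh} holds.
\end{proof}

The same proof gives the count for sparse detectability with respect to $D$. One assumes only that $(A,C)$ is $2s$-sparse detectable and has an eigenvalue with $|\lambda|\ge1$, and takes $g$ over those eigenvalues.

Next we show that a finite gain and a small gain are very different requirements. Let $A=\mathrm{diag}(a_1,\dots,a_n)$ with arbitrary real $a_j$. Split $p=mn$ sensors into sets $G_1,\dots,G_n$ of size $m>k$, and put
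\begin{equation}
\label{eq:example}
C_i=\Big(\sum_{t=0}^{n-1}a_j^{2t}\Big)^{-1/2}\mathbf e_j^T\qquad(i\in G_j).
\end{equation}

\begin{lemma}
\label{lem:lower}
The system~\eqref{eq:example} satisfies Assumption~\ref{as:obs}, and every $D$ with $v$ rows satisfies
$$\frac{\beta(D)^2}{\beta(I)^2}\ \ge\ 1-\frac km+\frac{kn(m-1)}{mv}.$$
\end{lemma}

\begin{proof}
By~\eqref{eq:margin}, $\delta_I(x)^2=\min_{|K|\le k}\sum_j(m-|K\cap G_j|)x_j^2$. Thus $\beta(I)^2=1/(m-k)$.

Let $P$ be the orthogonal projector onto the row space of $D$. Since $\tr P\le v$, some $G=G_j$ has $\sum_{i\in G}P_{ii}\le v/n$. Draw $K$ uniformly among the $k$-element subsets of $G$, and for $\theta\in\R$ put
$$z=\one_G-\theta\,\frac mk\,\one_K .$$
The vector $u=z-Pz$ lies in $\ker D$, and $(\one_G-u)_{\bar K}=(Pz)_{\bar K}$. The vectors $CA^t\mathbf e_j$, $0\le t<n$, are multiples of $\one_G$ whose squared coefficients sum to one. So~\eqref{eq:margin} gives $\delta_D(\mathbf e_j)^2\le\|Pz\|^2$ for every outcome of $K$.

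The mean of $z$ is $(1-\theta)\one_G$. The covariance matrix of $\one_K$ is
$$\frac{k(m-k)}{m(m-1)}\Big(\mathrm{diag}(\one_G)-\frac1m\one_G\one_G^T\Big)\ \preceq\ \frac{k(m-k)}{m(m-1)}\,\mathrm{diag}(\one_G).$$
Therefore
$$\beta(D)^{-2}\le\Ex\|Pz\|^2\le(1-\theta)^2m+\theta^2\,\frac{m(m-k)v}{k(m-1)n}.$$
For $a,b>0$ the minimum of $(1-\theta)^2a+\theta^2b$ is $(1/a+1/b)^{-1}$. Hence
$$\beta(D)^2\ge\frac1m+\frac{kn(m-1)}{m(m-k)v},$$
and multiplying by $m-k$ finishes the proof.
\end{proof}

If the $a_j$ are distinct, then $2s+1$ rows give a finite gain by Proposition~\ref{prop:exact}. By Lemma~\ref{lem:lower}, every matrix of that size multiplies the squared gain by at least $4n/9$.

\begin{remark}
\label{rem:selection}
Suppose that $D$ keeps $v\le p$ of the sensors in~\eqref{eq:example}, with arbitrary scalings. Some coordinate is then seen by at most $v/n$ sensors. So $\beta(D)^2/\beta(I)^2$ is infinite or at least $(m-k)/(v/n-k)\ge p/v$. To do better, the rows must mix measurements.
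\end{remark}

We now state the main results. Their upper bounds are proved in Section~\ref{sec:solve}.

\begin{theorem}
\label{thm:main}
Let $n,s\ge1$, $p>2s$, and $\eps>0$. Define
$$d=\min\{2sn,p\},\qquad V=\Big(\frac1p+\frac\eps d\Big)^{-1},\qquad \Delta=n+2s\log\frac{\mathrm e^2p}{2s}.$$
Then
$$\Big(1-\frac{2(n+s)}p\Big)V\ \le\ v^*(n,p,s,\eps)\ \le\ \big(\sqrt V+5\sqrt\Delta\big)^2 .$$
In particular, $v^*/V\to1$ along every sequence of parameters with $V/\Delta\to\infty$. The upper bound is met by a matrix that does not depend on $A$.
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{lem:upper1}. For the lower bound, consider~\eqref{eq:example} with $n'\le n$ states and $mn'\le p$ sensors. By Lemma~\ref{lem:lower}, condition~\eqref{eq:goal} requires
$$v\ge\frac{n'(m-1)}{1+\eps m/k}.$$
We compare this with $V=p/(1+\eps p/d)$.

If $p\ge(k+1)n$, take $n'=n$ and $m=\lfloor p/n\rfloor$. Then $n(m-1)\ge p-2n$ and $m/k\le p/d$. So $v\ge(1-2n/p)V$.

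If $p<(k+1)n$, take $m=k+1$ and $n'=\lfloor p/m\rfloor$. Then $1\le n'\le n$, $n'\ge(p-k)/m$, and $1/m<n/p$. Since $1+\eps m/k\le(1+\eps)m/k$ and $V\le p/(1+\eps)$, we get
$$v\ge\Big(1-\frac1m\Big)^2\Big(1-\frac kp\Big)\frac p{1+\eps}\ge\Big(1-\frac{2n+k}p\Big)V .$$

Finally, $V\le p$, so the lower bound is at least $V-2(n+s)\ge V-2\Delta$. This gives the limit.
\end{proof}

For fixed $\eps$, the condition $V/\Delta\to\infty$ holds, for example, when $n,s\to\infty$ and $2sn\le p\le\mathrm e^{o(n)}$. The formula changes at $p=2sn$. Below this point $V=p/(1+\eps)$, which is the noise folding rate. Above it, $V$ levels off at $2sn/\eps$. The error term $\Delta$ still grows with $p$, and the next theorem removes this dependence.

\begin{theorem}
\label{thm:pfree}
For all $n,s\ge1$ and $\eps>0$,
$$\frac{2sn}\eps\ \le\ \sup_{p}v^*(n,p,s,\eps)\ \le\ \bigg(\sqrt{\frac{2sn}\eps}+18\sqrt{s\big(n+\log(1+1/\eps)\big)}\bigg)^2 .$$
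The ratio of the two sides is bounded by an absolute constant for $\eps\le1$, and it tends to $1$ as $\eps\to0$, uniformly in $n$ and $s$. The upper bound is met by a matrix that does not depend on $A$.
\end{theorem}

\begin{proof}
The lower bound follows by letting $p\to\infty$ in Theorem~\ref{thm:main}. The upper bound is Lemma~\ref{lem:upper2}. The ratio is at most $\big(1+13\sqrt{\eps(1+\log(1+1/\eps))}\big)^2$.
\end{proof}

\section{Reduction to a Sensor Weighting Problem}
\label{sec:weights}

We first replace~\eqref{eq:goal} by a stronger property that does not involve $A$. The proof of Theorem~\ref{thm:pfree} merges sensors into groups, so we state the property for a matrix $B$ with $n$ columns whose rows are partitioned into blocks $B_i$. For $y=Bx$ we write $y_i=B_ix$. When $B=C$, the blocks are the single rows.

\begin{definition}[Faithful compression]
A matrix $D$ is $\eps$-faithful for $B$ if
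\begin{equation}
\label{eq:faithful}
\|y_{\bar K}\|^2\le(1+\eps)\,\|(y-u)_{\bar K}\|^2
\end{equation}
for all $y\in\mathcal R(B)$, all $u\in\ker D$, and every union $K$ of at most $k$ blocks.
\end{definition}

If $D$ is $\eps$-faithful for $C$, then~\eqref{eq:margin} gives $\delta_I(x)^2\le(1+\eps)\delta_D(x)^2$ for every $A$ and every $x$. In particular,~\eqref{eq:goal} holds.

When constructing faithful matrices we may assume that $C$ has exactly $n$ columns, by appending zero columns. We may also assume that $C$ has no zero rows. Such sensors can be given zero columns in $D$, and they contribute only to the right side of~\eqref{eq:faithful}.

\begin{remark}
Suppose that the noise is white and standard Gaussian, and treat the attacks on a set $K$ as nuisance parameters. The sum over $t$ in~\eqref{eq:margin} is then the quadratic form of the Fisher information about $x$. So a faithful matrix keeps a fraction $1/(1+\eps)$ of this information in every direction and for every $K$.
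\end{remark}

The following lemma supplies the weights.

\begin{lemma}
\label{lem:weights}
Suppose that every block $B_i$ has full row rank, and let $\kappa>0$. There is a symmetric block diagonal matrix $U=\mathrm{diag}(U_i)$ with $0\prec U\preceq I$ and $\tr U\le\kappa n$ such that, for all $y\in\mathcal R(B)$ and all $i$,
\begin{equation}
\label{eq:weights}
\kappa\,y_i^T(U_i^{-1}-I)y_i\le y^T(I-U)y .
\end{equation}
\end{lemma}

\begin{proof}
Fix $\lambda\in(0,1]$. For $M\succ0$ define
$$F(M)=\lambda I+\sum_iB_i^T\big(I+\kappa B_iM^{-1}B_i^T\big)^{-1}B_i .$$
The map $F$ is continuous, and it preserves $\preceq$ because each of the two inversions reverses the order. Its values lie between $\lambda I$ and $M_0=\lambda I+B^TB$. The iterates of $F$ from $M_0$ therefore decrease to a fixed point $M$ with $\lambda I\preceq M\preceq M_0$.

Put $S_i=\kappa B_iM^{-1}B_i^T\succ0$ and $U_i=S_i(I+S_i)^{-1}$. Then
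$$I-U_i=(I+S_i)^{-1},\qquad U_i^{-1}-I=S_i^{-1},\qquad M=\lambda I+B^T(I-U)B .$$
It follows that
$$\tr U=\sum_i\tr\big(S_i(I-U_i)\big)=\kappa\tr\big(M^{-1}(M-\lambda I)\big)\le\kappa n .$$
For $y=Bx$, inequality~\eqref{eq:proj} gives
$$\kappa\,y_i^T(U_i^{-1}-I)y_i\le x^TMx=\lambda\|x\|^2+y^T(I-U)y .$$

Now let $\lambda\to0$ along a sequence on which $U$ converges. The bound $S_i\succeq\kappa B_i(I+B^TB)^{-1}B_i^T\succ0$ does not depend on $\lambda$, so the limit is positive definite. Both inequalities pass to the limit.
\end{proof}

With $\kappa=k$, the single vector $(I-U)y$ approximates all the trimmed vectors $y_{\bar K}$. The constant in the next lemma is exactly one, and this is what makes the theorems sharp.

\begin{lemma}
\label{lem:residual}
Let $U$ be given by Lemma~\ref{lem:weights} with $\kappa=k$. For $y\in\mathcal R(B)$ and a union $K$ of at most $k$ blocks, the vector
$$q_K(y)=U^{-1/2}\big(y_{\bar K}-(I-U)y\big)$$
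satisfies $\|q_K(y)\|\le\|y_{\bar K}\|$.
\end{lemma}

\begin{proof}
A block outside $K$ contributes $y_i^TU_iy_i$ to $\|q_K(y)\|^2$. A block inside $K$ contributes
$$y_i^T(I-U_i)U_i^{-1}(I-U_i)y_i=y_i^T(U_i^{-1}-I)y_i-y_i^T(I-U_i)y_i .$$
By~\eqref{eq:weights}, the first terms on the right sum over the blocks of $K$ to at most $y^T(I-U)y$. Hence
\[
\|q_K(y)\|^2\le y_{\bar K}^TUy_{\bar K}+y^T(I-U)y-y_K^T(I-U)y_K=\|y_{\bar K}\|^2 .\qedhere
\]
\end{proof}

\section{Solving the Accurate Compression Problem}
\label{sec:solve}

\subsection{Constructing the Compression Matrix}
Let $U$ be given by Lemma~\ref{lem:weights} with $\kappa=k$, and let $\Gamma$ be a Gaussian matrix with $v-n$ rows. We use
\begin{equation}
\label{eq:design}
D=\begin{bmatrix}B^T(I-U)\\ \Gamma U^{1/2}\end{bmatrix}.
\end{equation}

\begin{proposition}
\label{prop:design}
Suppose that $B$ has at most $\ell$ blocks, where $\ell\ge k$, and that each block has full row rank and at most $b$ rows. For $\eps>0$ let
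$$\Pi=U(U+\eps I)^{-1},\qquad \tau\ge\tr\Pi,\qquad \Lambda=n+kb+k\log(\mathrm e\ell/k).$$
If $v=\lfloor(\sqrt\tau+5\sqrt\Lambda)^2\rfloor$, then~\eqref{eq:design} is $\eps$-faithful for $B$ with probability at least $1-\mathrm e^{-\Lambda/2}$.
\end{proposition}

\begin{proof}
We describe a deterministic set that $\ker\Gamma$ meets whenever $D$ is not faithful, and we then bound its width.

\emph{Step 1: the set of violations.}
Let $\Omega$ be the set of unit vectors $\omega=U^{1/2}u$ for which there are $y\in\mathcal R(B)$ and a union $K$ of at most $k$ blocks such that, with $h=y_{\bar K}$ and $\zeta=u_{\bar K}-h$,
\begin{equation}
\label{eq:bad}
h\ne0,\qquad B^T(I-U)u=0,\qquad \zeta\perp h,\qquad \eps\|\zeta\|^2\le\|h\|^2 .
\end{equation}
This set does not depend on $\Gamma$.

Suppose that~\eqref{eq:faithful} fails for some $y$, $K$, and $u\in\ker D$. Then $h\ne0$, and the squared distance from $h$ to the span of $u_{\bar K}$ is less than $\|h\|^2/(1+\eps)$. In particular $\langle h,u\rangle\ne0$. Rescale $u$ so that $\langle h,u\rangle=\|h\|^2$, that is, $\zeta\perp h$. The squared distance is unchanged and equals
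$$\frac{\|h\|^2\|\zeta\|^2}{\|h\|^2+\|\zeta\|^2},$$
so $\eps\|\zeta\|^2<\|h\|^2$. Rescaling $y$ and $u$ together, we obtain a vector in $\Omega\cap\ker\Gamma$. It thus suffices to show that $\ker\Gamma$ misses $\Omega$, and we may assume that $\Omega\neq\emptyset$.

\emph{Step 2: decomposing a violation.}
Take $\omega\in\Omega$ with data as in~\eqref{eq:bad}, and let $q=q_K(y)$. Since $\langle(I-U)y,u\rangle=0$,
$$\langle q,\omega\rangle=\langle h-(I-U)y,u\rangle=\|h\|^2 .$$
In particular $q\ne0$. Write $\omega=\omega'+\omega''$, with $\omega'$ parallel and $\omega''$ orthogonal to $q$. By Lemma~\ref{lem:residual}, $\|\omega'\|=\|h\|^2/\|q\|\ge\|h\|$. Together with~\eqref{eq:bad}, this gives
\begin{equation}
\label{eq:budget}
\|h\|\le1,\qquad \|\omega''\|^2+\eps\|\zeta\|^2\le\|\omega''\|^2+\|\omega'\|^2=1 .
\end{equation}
Because $U$ is block diagonal, we also have $\omega=\omega_K+U^{1/2}(h+\zeta)$. Apply $\Pi$ to the first decomposition of $\omega$ and $I-\Pi$ to the second, and add:
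\begin{equation}
\label{eq:split}
\omega=\Pi\omega''+(I-\Pi)U^{1/2}\zeta+f,\qquad f=\Pi\omega'+(I-\Pi)\big(U^{1/2}h+\omega_K\big).
\end{equation}

\emph{Step 3: the main term.}
The matrices $U$ and $\Pi$ commute, and $\eps^{-1}U(I-\Pi)=\Pi$. Hence
$$\Pi^2+\eps^{-1}U(I-\Pi)^2=\Pi .$$
By the Cauchy--Schwarz inequality and~\eqref{eq:budget}, every vector $\xi$ satisfies
\begin{equation}
\label{eq:mainterm}
\begin{split}
\big\langle\xi,\Pi\omega''+(I-\Pi)U^{1/2}\zeta\big\rangle
&\le\Big(\|\Pi\xi\|^2+\eps^{-1}\|U^{1/2}(I-\Pi)\xi\|^2\Big)^{1/2}\\
&=(\xi^T\Pi\xi)^{1/2}.
\end{split}
\end{equation}
The right side does not depend on $\omega$. For Gaussian $\xi$, its mean is at most $\sqrt{\tr\Pi}\le\sqrt\tau$.

\emph{Step 4: the remainder.}
We have $\Pi^2+(I-\Pi)^2\preceq I$, so the matrix $[\,\Pi\ \ I-\Pi\,]$ has norm at most one. The vectors $U^{1/2}h$ and $\omega_K$ have disjoint supports. Thus
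$$\|f\|^2\le\|\omega'\|^2+\|U^{1/2}h\|^2+\|\omega_K\|^2\le3 .$$
For fixed $K$, both $q_K(y)$ and $y_{\bar K}$ are linear in $y\in\mathcal R(B)$, and $\omega_K$ is supported on at most $kb$ fixed coordinates. So $f$ lies in a subspace of dimension at most $2n+kb$ that depends only on $K$. There are at most $(\mathrm e\ell/k)^k$ choices of $K$. Combining~\eqref{eq:split}, \eqref{eq:mainterm}, and (G2), we obtain
$$\mathrm w(\Omega)\le\sqrt\tau+\sqrt3\Big(\sqrt{2n+kb}+\sqrt{2k\log(\mathrm e\ell/k)}\Big)\le\sqrt\tau+\sqrt{12\Lambda}\le\sqrt\tau+3.5\sqrt\Lambda .$$

\emph{Step 5: conclusion.}
The matrix $\Gamma$ has $r=v-n$ rows. Since $n+2\le\Lambda$,
$$r-1\ge(\sqrt\tau+5\sqrt\Lambda)^2-n-2\ge(\sqrt\tau+4.5\sqrt\Lambda)^2 .$$
Now apply (G1) with $t=\sqrt\Lambda$.
\end{proof}

\begin{lemma}
\label{lem:upper1}
Every $C$ with at most $p$ rows and at most $n$ columns has an $\eps$-faithful matrix with at most $(\sqrt V+5\sqrt\Delta)^2$ rows, where $V$ and $\Delta$ are as in Theorem~\ref{thm:main}.
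\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:design} with $B=C$, $b=1$, and $\ell=p$, so that $\Lambda=\Delta$. Let $\mu_1,\dots,\mu_p$ be the diagonal entries of $U$, padded with zeros if necessary. They lie in $[0,1]$ and sum to at most $kn$, so their sum is at most $d$. The function $\mu\mapsto\mu/(\mu+\eps)$ is concave and increasing. Hence
$$\tr\Pi=\sum_{i=1}^p\frac{\mu_i}{\mu_i+\eps}\le p\,\frac{d/p}{d/p+\eps}=V ,$$
and we may take $\tau=V$.
\end{proof}

\subsection{Networks of Arbitrary Size}
To remove the dependence on $p$, we merge sensors of small weight into groups and replace each group by at most $n$ linear combinations. An attack on one sensor is then treated as an attack on its whole group.

\begin{lemma}
\label{lem:upper2}
Every $C$ with at most $n$ columns has an $\eps$-faithful matrix with at most $\big(\sqrt{2sn/\eps}+18\sqrt{s(n+\log(1+1/\eps))}\big)^2$ rows.
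\end{lemma}

\begin{proof}
Put $\eta=\eps/(1+\eps)$ and $\gamma=\eta^2/4$. Apply Lemma~\ref{lem:weights} to the rows of $C$ with $\kappa=2k$. This gives numbers $\mu_i\in(0,1]$ with $\sum_i\mu_i\le2kn$ such that every $y\in\mathcal R(C)$ satisfies
\begin{equation}
\label{eq:light}
(1-\mu_i)y_i^2\le\frac{\mu_i}{2k}S(y),\qquad\text{where } S(y)=\sum_j(1-\mu_j)y_j^2 .
\end{equation}

Make each sensor with $\mu_i>\gamma$ a group by itself. Call the other sensors light, and pack them one at a time into groups, closing a group as soon as its total weight exceeds $\gamma$. Each light group has weight at most $2\gamma$. All groups except possibly one have weight above $\gamma$. So the number of groups is at most $2kn/\gamma+1\le\ell$, where $\ell=9kn/\eta^2$.

Let $|K|\le k$, and let $L$ be the union of the groups that meet $K$. Summing~\eqref{eq:light} over $K$ shows that
$$\|y_{\bar K}\|^2\ge S(y)-\sum_{i\in K}(1-\mu_i)y_i^2\ge S(y)/2 .$$
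For a light sensor,~\eqref{eq:light} gives $y_i^2\le\mu_iS(y)/k$. The set $L\setminus K$ is contained in at most $k$ light groups, so $\|y_{L\setminus K}\|^2\le2\gamma S(y)\le\eta^2\|y_{\bar K}\|^2$. Therefore
\begin{equation}
\label{eq:grouploss}
\|y_{\bar L}\|^2\ge(1-\eta^2)\|y_{\bar K}\|^2 .
\end{equation}

For each group $G$, let the columns of $Q_G$ be an orthonormal basis of the range of the submatrix of $C$ with rows in $G$. Order the sensors by groups, and put $Q=\mathrm{diag}(Q_G)$ and $B=Q^TC$. The matrix $B$ has one block for each group. Each block has full row rank and at most $n$ rows. Apply Proposition~\ref{prop:design} to $B$, with $\eta$ in place of $\eps$, $b=n$, and $\tau=kn/\eta$. This choice of $\tau$ is allowed because $\Pi\preceq U/\eta$. We obtain a matrix $D'$ that is $\eta$-faithful for $B$, and we set $D=D'Q^T$.

Let $y\in\mathcal R(C)$ and $u\in\ker D$. Then $Q^Ty\in\mathcal R(B)$ and $Q^Tu\in\ker D'$. On each group, $Q^T$ is a contraction that preserves the norm of $y$. We apply the faithfulness of $D'$ with the blocks of $L$ removed, and then~\eqref{eq:grouploss}:
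$$\|(y-u)_{\bar K}\|^2\ge\big\|Q^T\big((y-u)_{\bar L}\big)\big\|^2\ge\frac{\|y_{\bar L}\|^2}{1+\eta}\ge(1-\eta)\|y_{\bar K}\|^2=\frac{\|y_{\bar K}\|^2}{1+\eps}.$$
Thus $D$ is $\eps$-faithful for $C$.

It remains to count its rows. We have $\sqrt\tau\le\sqrt{2sn/\eps}+\sqrt{2sn}$. Using $n\le kn/2$ and $\log(9\mathrm en)\le3.2n$, we also have
$$\Lambda=n+kn+k\log(9\mathrm en/\eta^2)\le10s\big(n+\log(1+1/\eps)\big).$$
The bound follows because $\sqrt2+5\sqrt{10}<18$.
\end{proof}

\subsection{Tracking the State with Noisy Compressed Measurements}
In a network, a node has only an estimate of $(D\otimes I_n)Y[t]$, and an attack can make this estimate arbitrarily poor. We show that $\beta(D)$ nevertheless bounds the error in the state.

Let $\hat A$ be the companion matrix of the characteristic polynomial of $A$, so that $\mathcal O_jA=\hat A\mathcal O_j$. Consider a network algorithm with input $\phi_j[t]\in\R^n$ at node $j$. We call it a \emph{stable linear tracker} if the following two conditions hold.
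\begin{itemize}
\item[(T1)] The output at node $i$ is $\sum_jH_{ij}*\phi_j$, where $*$ is causal convolution and $c_i=p\sum_{t\ge0}\max_j\|H_{ij}[t]\|$ is finite.
\item[(T2)] If $\phi_j[t+1]=\hat A\phi_j[t]$ for all $j$ and $t$, then the difference between each output and $\frac1p\sum_j\phi_j[t]$ tends to zero.
\end{itemize}
The algorithm of~\cite{MT}, started from zero on a connected undirected graph, is such a tracker when the sampling condition \cite[Assumption~6]{MT} holds for every eigenvalue of $A$. Indeed, (T2) is \cite[Theorem~2]{MT}, and (T1) holds because the proof of that theorem expresses the output through two Schur stable subsystems.

As in~\cite{MT}, all nodes follow the algorithm and run $v$ copies of the tracker, with input $D_{lj}Y_j$ to copy $l$ at node $j$. Let $W_i[t]\in\R^{vn}$ stack the outputs at node $i$. The node obtains $\hat x_i[t]$ from~\eqref{eq:decoder}, with $pW_i[t]$ as the right side of the constraint.

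\begin{proposition}
\label{prop:track}
Suppose that Assumption~\ref{as:attack} holds and $\beta(D)<\infty$. With a stable linear tracker, every node $i$ satisfies
$$\limsup_{t\to\infty}\|\hat x_i[t]-x[t]\|\le2c_i\,\beta(D)\,\sup_t\|N[t]\| .$$
The constant $c_i$ depends on neither $D$ nor the attack.
\end{proposition}

\begin{proof}
All copies use the same filters. By linearity, $pW_i=(D\otimes I_n)Z_i$, where the $j$-th block of $Z_i$ is
$$pH_{ij}*Y_j=pH_{ij}*(\mathcal O_jx)+pH_{ij}*E_j+pH_{ij}*N_j .$$
Apply (T2) with $\phi_j=\mathcal O_jx$ and all other inputs zero. It shows that the first term differs from $\mathcal O_jx[t]$ by a vector that tends to zero. The second term vanishes unless sensor $j$ is attacked. By (T1), the third terms, stacked over $j$, have norm at most $c_i\sup_t\|N[t]\|$.

Hence $Z_i[t]=\mathcal Ox[t]+E'[t]+N'[t]$, with $E'[t]\in\Sigma_s$ and $\limsup_t\|N'[t]\|\le c_i\sup_t\|N[t]\|$. Lemma~\ref{lem:gain} completes the proof.
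\end{proof}

With the matrices of Lemmas~\ref{lem:upper1} and~\ref{lem:upper2}, this bound is within a factor $\sqrt{1+\eps}$ of the same bound for nodes that track all $p$ measurements. The proof also shows why no sanity check is needed: the tracker changes the values of an attack but does not enlarge its support.

\section{Concluding Remarks}
\label{sec:conclusion}
We bounded the number of linear combinations that a sensor network must track in order to remain both secure and accurate. A finite noise gain needs $2s+g$ of them. A squared gain within a factor $1+\eps$ of the uncompressed one needs, in the worst case, about $V=(1/p+\eps/\min\{2sn,p\})^{-1}$ when $V\gg\Delta$. For $\eps\le1$, a number of order $sn/\eps$ suffices however large the network is.

Three questions remain open. The first is the exact behavior of $v^*$ when $V$ is not large compared with $\Delta$. The second is the optimal number of rows for an individual system, since our lower bounds are worst-case. The third is computational: the decoder~\eqref{eq:decoder} is combinatorial, and we do not know for which systems the same accuracy and compression can be reached with polynomial-time decoding.

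\end{document}
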